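# Lower bounds for mini-batch stochastic conjugate gradient algorithms with the SAGA estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**
The SCGA algorithm of Kou and Yang feeds the mini-batch SAGA estimator into the conjugate gradient recursion. We ask how far its linear rate can be improved by the choice of step sizes and conjugate parameters. For $n$ samples, condition number $\kappa\ge n$ and batch size $b\le n/2$, let $T=\sqrt\kappa+\min\{\kappa,(n\kappa)^{2/3}\}/b$. On quadratic problems, the best worst-case rate with constant parameters is $1-\Theta(1/T)$. Our main result is that, for $b\ge\sqrt n$ and $n$ at least polylogarithmic in $\kappa$, adaptive parameters improve on $T$ by at most a polylogarithmic factor. This holds for convergence bounds with a polynomial prefactor, and for every rule that keeps the step sizes within a bounded ratio, keeps the conjugate parameter in $[-1/2,1]$, and does not see future batches. The rule may know the whole objective. The proof shows that sampling noise amplifies an angular momentum which the step size cannot control.

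**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Variance reduction · Lower bound

## 1 Introduction

Many learning models are trained by solving the empirical risk minimization problem

$$\min_\omega f(\omega)=\frac1n\sum_{i=1}^nf_i(\omega).\tag{1}$$

We consider losses $f_i$ that are $\lambda$-strongly convex and $\Lambda$-smooth, in the ill-conditioned case $\kappa=\Lambda/\lambda\ge n$.

Stochastic gradient descent [1] has cheap iterations but converges sublinearly in general. Variance reduction methods such as SVRG [2] and SAGA [3] halve the error with $O(\kappa)$ sample gradients, and Katyusha [4] lowers this to $O(\sqrt{n\kappa})$. Driggs et al. [5] obtain the dependence $\sqrt\kappa$ with the SAGA estimator by linear coupling.

On quadratic functions, the conjugate gradient method (CG) [6] needs $O(n\sqrt\kappa)$ sample gradients for the same task. This has motivated combinations of CG with SVRG [7] and with SAGA [8, 9]. For their algorithm SCGA, Kou and Yang [8] give a bound of the form

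$$\mathbb E[f(\omega_k)-f(\omega_*)]\le C\xi^k[f(\omega_0)-f(\omega_*)]\quad\text{for all }k\ge0,\tag{2}$$

with $\xi\in(0,1)$. Their $1-\xi$ is $2\lambda$ times a lower bound on the step size, as for a gradient method. One may hope that a better analysis, line search or conjugate parameter would recover the acceleration of CG.

The closest earlier results concern the heavy ball method [10], which is the CG recursion with constant parameters. Without variance reduction, it can fail to accelerate for small batches [11, 12], and it does accelerate on consistent least squares problems for large batches [13]. In that setting Morwani et al. [14] bound its spectral gap by a multiple of $\min\{b\lambda_{\min}/\operatorname{tr}H,\sqrt{\lambda_{\min}/\lambda_{\max}}\}$, where $H$ is the Hessian. With exact gradients, non-acceleration is known on nonquadratic functions [15], and [16] gives adverse examples for two nonlinear CG formulas. These results treat neither a gradient table nor arbitrary adaptive parameters.

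In this paper we show that, for batch size $b\le n/2$, the relevant number of iterations is

$$T=\sqrt\kappa+\frac{\min\{\kappa,(n\kappa)^{2/3}\}}{b}.\tag{3}$$

Constant parameters attain $1-\xi=1/(100T)$ on every quadratic problem (Theorem 1), and no constant parameters have a better worst-case order (Theorem 2). Our main result, Theorem 3, treats all non-anticipating rules with step sizes within a ratio $R$ and $\beta_k\in[-1/2,1]$. If $b\ge\sqrt n$, which includes the batch size used in [8], they gain at most a fixed power of $1+R+\log(C\kappa)$, provided that $n$ exceeds that power.

Note that $bT\ge\min\{\kappa,n\sqrt\kappa\}$. Under these conditions and up to these factors, the combination therefore never has a better worst-case gradient count than the better of SAGA and CG. For large $\kappa$, its exponent is $2/3$ instead of $1/2$.

Section 2 recalls SCGA. Section 3 defines the class of algorithms and analyzes constant parameters. Section 4 proves the lower bound for adaptive parameters, and Sect. 5 concludes.

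## 2 Brief review of the SCGA algorithm

Let $S_0,S_1,\dots$ be independent uniform $b$-element subsets of $\{1,\dots,n\}$. SCGA stores the gradients $\nabla f_i(\phi_{k,i})$, where $\phi_{0,i}=\omega_0$. With $p_{-1}=0$, iteration $k\ge0$ computes

$$g_k=\frac1b\sum_{i\in S_k}[\nabla f_i(\omega_k)-\nabla f_i(\phi_{k,i})]+\frac1n\sum_{i=1}^n\nabla f_i(\phi_{k,i}),\tag{4}$$

$$p_k=-g_k+\beta_kp_{k-1},\qquad \omega_{k+1}=\omega_k+\alpha_kp_k.\tag{5}$$

It then sets $\phi_{k+1,i}=\omega_k$ for $i\in S_k$ and keeps the other entries.

The step size comes from a line search. The conjugate parameter is either $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$ or, following [17], the projection of $\beta_k^{PR}=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$ onto $[-\beta_k^{FR},\beta_k^{FR}]$. The analysis in [8] assumes that the step sizes lie in a fixed positive interval and that $\beta_k^{FR}\le\hat\beta<1$. Since $\beta_k^{PR}\ge\beta_k^{FR}-(\beta_k^{FR})^{1/2}\ge-1/4$, both options then lie in $[-1/4,1]$.

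## 3 A class of stochastic conjugate gradient algorithms

### 3.1 The framework of the class

We keep (4), (5) and the ranges of the parameters, but prescribe no formula for them. Throughout, $\kappa\ge n$, $1\le b\le n/2$ and $\tau=n/b$, so that $2\le\tau\le T$. We write $\operatorname{av}_i$ for $\frac1n\sum_{i=1}^n$.

**Assumption 1** Every $f_i$ is twice continuously differentiable, with $\lambda I\preceq\nabla^2f_i\preceq\Lambda I$.

**Assumption 2** There is a filtration $(\mathcal F_k)$ such that $S_k,\alpha_k,\beta_k$ are $\mathcal F_k$-measurable and $S_{k+1}$ is independent of $\mathcal F_k$.

**Assumption 3** For some constant $\alpha_+>0$ and all $k$, we have $\alpha_+/R\le\alpha_k\le\alpha_+$ and $-1/2\le\beta_k\le1$.

Assumption 2 follows the order of operations in [8, Algorithm 1] and makes $g_k$ unbiased. The rule may restart, and it may use exact values and derivatives of all the $f_i$. The constant $\alpha_+$ may depend on the problem. A line search that inspects $S_{k+1}$ before fixing $\alpha_k$, which is one reading of condition (10) in [8], is not covered.

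### 3.2 The convergence analysis for constant parameters

In this subsection $\alpha_k=\alpha$, $\beta_k=\beta$, and $f$ is quadratic with Hessian $H$ and minimizer $0$. Put $\omega_{-1}=\omega_0$, $d_k=\omega_k-\omega_{k-1}$, $e_k=g_k-H\omega_k$ and

$$Q_k=\|\omega_k\|^2-\omega_k^T[(1+\beta)I-\alpha H]\omega_{k-1}+\beta\|\omega_{k-1}\|^2.$$

**Lemma 1** *We have $Q_0=\alpha\|\omega_0\|_H^2$ and $\mathbb EQ_{k+1}=\beta\,\mathbb EQ_k+\alpha^2\mathbb E\|e_k\|^2$.*

*Proof* The first identity is immediate. Let $F=(1+\beta)I-\alpha H$ and $\hat\omega=F\omega_k-\beta\omega_{k-1}$. Then $\hat\omega^T(\hat\omega-F\omega_k)+\beta\|\omega_k\|^2=\beta Q_k$. Since $\omega_{k+1}=\hat\omega-\alpha e_k$ and $e_k$ has conditional mean zero, the second identity follows. □

**Theorem 1** *Suppose that Assumption 1 holds and $f$ is quadratic. Let $\delta=1/(100T)$, $\alpha=2\delta^2/\lambda$ and $\beta=(1-\delta)^2$. Then (2) holds with $C=4$ and $\xi=1-\delta$.*

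*Proof* Let $\omega'=\xi\omega_{k-1}$ and $\tilde H=(\alpha H-\delta^2I)/\xi$. Then $\delta^2I\preceq\alpha H/2\preceq\tilde H\preceq I$, and

$$2Q_k=2\|\omega_k-\omega'\|^2+2\omega_k^T\tilde H\omega'\ge\|\omega_k-\omega'\|^2+\|\omega_k\|_{\tilde H}^2+\|\omega'\|_{\tilde H}^2.$$

Since $d_k=(\omega_k-\omega')-\delta\omega'/\xi$, we obtain

$$\alpha\|\omega_k\|_H^2\le4Q_k,\qquad\|d_k\|^2\le5Q_k.\tag{6}$$

We combine the two ways of bounding the variance used in [3] and [5]. Define

$$\Delta_k=\operatorname{av}_i\|\omega_k-\phi_{k,i}\|^2,\qquad U_k=\operatorname{av}_i\|\nabla f_i(\phi_{k,i})-\nabla f_i(0)\|^2.$$

Each entry is refreshed with probability $1/\tau$, so

$$\mathbb E\Delta_{j+1}\le\Big(1-\frac1{2\tau}\Big)\mathbb E\Delta_j+15\tau\,\mathbb EQ_{j+1},\qquad
\mathbb EU_{j+1}\le\Big(1-\frac1\tau\Big)\mathbb EU_j+\frac{4\Lambda}{\alpha\tau}\mathbb EQ_j.$$

The first inequality uses (6) and $\|a+a'\|^2\le(1+2\tau)\|a\|^2+(1+\frac1{2\tau})\|a'\|^2$. The second uses (6) and the standard bound $\operatorname{av}_i\|\nabla f_i(\omega)-\nabla f_i(0)\|^2\le2\Lambda[f(\omega)-f(0)]$ from [2].

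Suppose that $\mathbb EQ_j\le\xi^jQ_0$ for all $j\le k$. We have $\Delta_0=0$, $U_0\le\Lambda Q_0/\alpha$ and $\xi\ge1-1/(4\tau)$. The two recursions therefore give $\mathbb E\Delta_k\le60\tau^2\xi^kQ_0$ and $\mathbb EU_k\le8\Lambda\xi^kQ_0/\alpha$. Hence

$$\alpha^2\mathbb E\|e_k\|^2\le\frac{\alpha^2}b\mathbb E\operatorname{av}_i\|\nabla f_i(\omega_k)-\nabla f_i(\phi_{k,i})\|^2
\le\frac{\min\{240\delta^4\kappa^2\tau^2,\,48\delta^2\kappa\}}b\,\xi^kQ_0\le\frac\delta2\xi^kQ_0,$$

where the last inequality uses (3). Lemma 1 yields $\mathbb EQ_{k+1}\le(\xi^2+\delta/2)\xi^kQ_0\le\xi^{k+1}Q_0$. Induction and (6) finish the proof. □

From now on, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only. By rescaling, we take $\lambda=1$ and $\Lambda=\kappa$.

**Theorem 2** *Let $f_i(x,y)=(\kappa x^2+y^2)/2$ for all $i$, and let $\omega_0=(1,1)$. If constant parameters $\alpha>0$ and $\beta\in\mathbb R$ satisfy (2) for some $C$, then $1-\xi\lesssim1/T$.*

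*Proof* Put $\delta=1-\sqrt\xi$, $\gamma=1-\beta$ and $\nu=\sqrt{\alpha\kappa}$. The means $\mathbb Ey_k$ satisfy a linear recursion whose characteristic roots obey $r_1r_2=\beta$ and $(1-r_1)(1-r_2)=\alpha$. Its initial state $(1,1)$ is not an eigenvector, so (2) forces $|r_1|,|r_2|\le1-\delta$. The same applies to $\mathbb Ex_k$ with $\nu^2$ in place of $\alpha$. Thus

$$|\beta|<1,\qquad\delta^2\le\alpha,\qquad\nu\le2,\qquad\gamma\le|1-r_1|+|1-r_2|\le2\alpha/\delta.\tag{7}$$

We claim that

$$\gamma\gtrsim\min\{\nu^2,\nu^4\tau^2\}/b.\tag{8}$$

This is clear if $\gamma>\nu$, so let $\gamma\le\nu$. In the rest of the proof, $d_k,e_k,Q_k,\Delta_k,\phi_{k,i}$ refer to the coordinate $x$. For a random sequence, write $[a]^2=\sum_{k\ge0}\mathbb Ea_k^2$. The sums below converge by (2).

Multiply $d_{k+1}=\beta d_k-\nu^2x_k-\alpha e_k$ by $x_k$, take expectations and sum. This gives

$$\nu^2[x]^2=\tfrac{1+\beta}2[d]^2+\tfrac\gamma2x_0^2\le[d]^2+\nu[x][d],$$

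where we used $x_0^2\le2[x][d]$. Hence $\nu[x]\le2[d]$. We also have

$$Q_k=\tfrac{1+\beta}2d_k^2+\tfrac\gamma2(x_k^2-x_{k-1}^2)+\nu^2x_kx_{k-1}.$$

Summing the identity of Lemma 1, we find

$$\alpha^2[e]^2\le\gamma\sum_k\mathbb EQ_k\le9\gamma[d]^2.\tag{9}$$

Next we bound the noise from below. Let $V_k$ be the average of $(\phi_{k,i}-\phi_{k,i'})^2$ over pairs $i\ne i'$. The variance formula for sampling without replacement gives

$$\mathbb Ee_k^2=\frac{\kappa^2(n-b)}{2bn}\mathbb EV_k\ge\frac{\kappa^2}{4b}\mathbb EV_k.$$

Let $\pi_j$ be the probability that a batch contains exactly $j$ members of a given pair. Then $V_0=0$, $\mathbb EV_{k+1}=\pi_0\mathbb EV_k+\pi_1\mathbb E\Delta_k$ and $\pi_2\le\pi_1/2$. Therefore $\sum_k\mathbb EV_k\ge\frac23\sum_k\mathbb E\Delta_k$.

For $1\le j\le\tau/2$, at least half of the table is unchanged during $j$ iterations, so $\Delta_k+\Delta_{k+j}\ge(x_{k+j}-x_k)^2/4$. It follows that

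$$\alpha^2[e]^2\ge\frac{\nu^4}{48b}[x_{\cdot+j}-x]^2.\tag{10}$$

Now write $x_{k+j}-x_k=\sum_{i=0}^{j-1}d_{k+1+i}$, where

$$d_{k+1+i}=d_{k+1}-\sum_{l=1}^i(\gamma d_{k+l}+\nu^2x_{k+l}+\alpha e_{k+l}).$$

Conditioning on $S_0,\dots,S_k$ removes the noise terms and does not increase second moments. Thus

$$[x_{\cdot+j}-x]\ge j[d]-\tfrac{j(j-1)}2(\gamma[d]+\nu^2[x])\ge j[d]\big(1-\tfrac32\nu(j-1)\big).$$

Take $j=\lfloor\min\{\tau/2,1+1/(3\nu)\}\rfloor$. The right side is then at least $j[d]/2$, and $j\gtrsim\min\{\tau,1/\nu\}$. Since $[d]>0$, (9) and (10) prove (8).

By (7) and (8), either $\delta\lesssim b/\kappa$, or $\delta^3\le\alpha\delta\lesssim b/(\kappa^2\tau^2)$. Moreover, (7) gives $\delta\le2/\sqrt\kappa$. Hence $1-\xi\le2\delta\lesssim1/T$. □

## 4 A lower bound for adaptive parameters

The preceding proof does not extend to adaptive rules. Such a rule may remove energy from an oscillation by varying $\alpha_k$ with its phase, and it may restart only on unfavorable sample paths. We therefore follow the angular momentum of the iterates in an eigenspace of the Hessian. In the absence of noise, the classical Wronskian identity shows that it is multiplied by $\beta_k$ at each step, whatever $\alpha_k$ is. We construct data whose noise makes it grow with high probability unless $\beta_k$ supplies damping. The same damping then slows down another coordinate.

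### 4.1 Ridge regression models and data sets

Fix $R,C\ge1$. Let $\Gamma=1+R+\log(C\kappa)$ and $G=\lceil G_0\Gamma\rceil$, where $G_0\ge10$ is a sufficiently large absolute constant. The constants hidden in $\lesssim$ and $O(\cdot)$ do not depend on $G_0$. Choose $D\in[G^{80},4G^{80}]$ such that $D+1$ is a power of two, and put

$$M=(D+1)^4,\qquad A=4C\kappa,\qquad\varepsilon=1/(20\kappa A).$$

We assume $n\ge2G^2M$.

We use a list of $M$ *patterns* $\sigma\in\{\pm1\}^{D+1}$ whose coordinates are uniform and four-wise independent. As in [18], one obtains it by evaluating all polynomials of degree at most three over the field with $D+1$ elements, and applying a balanced map to $\{\pm1\}$. Over this list, $\sigma\sigma^T$ has average $I$, and $(\sigma^Tw)^4$ has average at most $3\|w\|^4$. Let $\bar\sigma$ denote the first $D$ coordinates of $\sigma$.

Given an integer $q\in[G^2,n/M]$ and $0<L\le\kappa/4$, define the problem $\mathcal P(q,L)$ as follows. For each pattern, $q$ samples have the feature vector $x_i=\sqrt{L/D}\,(\bar\sigma,\varepsilon\sigma_{D+1})$. All other samples have $x_i=0$. For $\omega=(z,y)\in\mathbb R^D\times\mathbb R$, let

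$$f_i(\omega)=\tfrac12(x_i^T\omega)^2+\tfrac12\|\omega\|^2,\qquad\omega_0=(0,1).$$

Assumption 1 holds, and

$$f(\omega)=\tfrac12(1+h)\|z\|^2+\tfrac12(1+\varepsilon^2h)y^2,\qquad h=\frac{LqM}{nD}.$$

We only use pairs $(q,L)$ with $h\ge1$. Put $w=(z,\varepsilon y)$. The $z$-part of $\nabla f_i(\omega)$ is $B_iw$, where $B_iw=z+(L/D)\bar\sigma\,\sigma^Tw$ if sample $i$ has pattern $\sigma$, and $B_iw=z$ otherwise.

**Lemma 2** *For all $w\in\mathbb R^{D+1}$ and all unit vectors $a\in\mathbb R^D$,*

$$\|B_iw\|\lesssim L\|w\|,\qquad\operatorname{av}_i\|B_iw\|^2\lesssim hL\|w\|^2,\qquad\operatorname{av}_i(a^TB_iw)^2\lesssim\frac{hL}D\|w\|^2.$$

*If $\mathcal I$ contains at least $q/8$ samples of each pattern, then $\frac1n\sum_{i\in\mathcal I}\|B_iw\|^2\gtrsim hL\|w\|^2$.*

*Proof* The vectors $B_iw-z$ have norm at most $2L\|w\|$ and mean square $hL\|w\|^2$. The set $\mathcal I$ contributes at least one eighth of this mean square. By Cauchy–Schwarz and the fourth moment bound, their components along $a$ have mean square at most $3hL\|w\|^2/D$. The term $z$ is absorbed because $hL/D\ge h^2\ge1$. □

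Call an iteration $k\le\kappa$ *early* if $\|z_j\|\le A$ and $|y_j-1|\le1/8$ for all $j\le k$. At these iterates, the $y$-part of every $\nabla f_i$ differs from $y$ by at most $1/40$. Let superscripts denote the parts of a vector. For early $k$, (4) and (5) give

$$\tfrac12\le g_k^y\le2,\qquad|p_k^y|\le2(k+1),\qquad\|\omega_k\|+\|p_k\|\le e^{O(G)}.\tag{11}$$

### 4.2 The analysis of the sampling noise

Consider a run on $\mathcal P(q,L)$ under Assumptions 2 and 3. Define

$$m=\lceil G\tau\rceil,\qquad N=G^{10}Dm,\qquad\nu=\sqrt{\alpha_+(1+h)},\qquad\rho=\frac{L\nu^4m^2}{hb}.$$

In Lemmas 4 and 5 we assume

$$\nu N\le G^{-2}.\tag{12}$$

Since $L/(hb)=\tau D/(qM)\le m$, this implies $\sqrt{\rho N}\le(\nu N)^2\le G^{-4}$.

Let $\theta_k=\alpha_k/\alpha_+\in[1/G,1]$, and rescale the direction as $v_k=(u_k,s_k)=\frac\nu{1+h}(p_k^z,\varepsilon p_k^y)$. With $\varepsilon'=\varepsilon\nu/(1+h)$, the algorithm becomes

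$$w_{k+1}=w_k+\nu\theta_kv_k,\qquad u_k=\beta_ku_{k-1}-\nu z_k-e_k,\qquad s_k=\beta_ks_{k-1}-\varepsilon'g_k^y.\tag{13}$$

Here $e_k$ now denotes the rescaled noise

$$e_k=\frac1b\sum_{i\in S_k}a_{k,i}-\operatorname{av}_ia_{k,i},\qquad a_{k,i}=\frac{\nu^2}{1+h}\sum_{j=t_k(i)}^{k-1}\theta_jB_iv_j,\tag{14}$$

and $t_k(i)$ is the last $j<k$ with $i\in S_j$, or $0$ if there is none.

The angular momentum is the exterior product $J_k=z_k\wedge u_k$. Recall that $\|z\wedge u\|^2=\|z\|^2\|u\|^2-(z^Tu)^2$. By (13),

$$J_{k-1}=z_k\wedge u_{k-1},\qquad J_k=\beta_kJ_{k-1}-z_k\wedge e_k.\tag{15}$$

The next lemma says that a martingale whose variance is spread over many directions nearly satisfies Pythagoras' theorem along its path.

**Lemma 3** *Let $X_j=X_0+\zeta_1+\dots+\zeta_j$ be a martingale in a Euclidean space, with predictable bounds $\|\zeta_j\|\le r_j$. Fix $V>0$. Call $j$ admissible if*

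$$\|X_0\|^2\le V,\quad\sum_{l\le j}\mathbb E_{l-1}\|\zeta_l\|^2\le V,\quad\sum_{l\le j}\max_{\|a\|=1}\mathbb E_{l-1}(a^T\zeta_l)^2\le\frac VD,\quad\max_{l\le j}r_l^2\le\frac VD.$$

*With probability at least $1-2e^{-G}$, every admissible $j$ satisfies*

$$\Big|\|X_j\|^2-\|X_0\|^2-\sum_{l\le j}\mathbb E_{l-1}\|\zeta_l\|^2\Big|\le20GD^{-1/2}V.$$

*Proof* The expression inside the absolute value is a martingale with increments $2X_{j-1}^T\zeta_j+\|\zeta_j\|^2-\mathbb E_{j-1}\|\zeta_j\|^2$. Admissibility is predictable. We stop the martingale before the first inadmissible index, or at the first violation if that comes earlier.

Until then $\|X_{j-1}\|^2\le3V$. The increments are therefore at most $r=5VD^{-1/2}$ in absolute value, and their conditional variances sum to at most $s=26V^2/D$. Freedman's inequality [19] bounds the probability of ever deviating by $t$ by $2\exp(-t^2/(2s+2rt))$. Take $t=20GD^{-1/2}V$. □

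For $k\ge m$, put $\bar v_k=\max_{k-m\le j<k}\|v_j\|$ and $\psi_k=\|z_k\|\bar v_k$. Call $k$ *steady* if some vector $v$ satisfies $\|v_j-v\|\le G^{-3}\|v\|$ for all $k-m\le j<k$.

**Lemma 4** *Assume (12). There are random numbers $\chi_k,\chi_k'\ge0$ and an event $\mathcal E$ of probability at least $3/4$ on which the following statements hold.*

*For early $k\ge m$, we have $\chi_k\lesssim\rho\bar v_k^2$. If $k$ is also steady, then*

$$\chi_k\gtrsim G^{-4}\rho\bar v_k^2,\qquad\chi_k'\gtrsim G^{-4}\rho\psi_k^2.\tag{16}$$

*For early $k_1>k_0\ge m$, with sums and maxima over $k_0<k\le k_1$,*

$$\Big|\big\|\textstyle\sum e_k\big\|^2-\sum\chi_k\Big|\lesssim G^{-39}\big(\rho(k_1-k_0+Dm)\max\bar v_k^2+e^{-G^2}\big),\tag{17}$$

$$\Big|\big\|J_{k_0}-\textstyle\sum z_k\wedge e_k\big\|^2-\|J_{k_0}\|^2-\sum\chi_k'\Big|\lesssim G^{-39}\big(\|J_{k_0}\|^2+\rho\sum\psi_k^2+\rho Dm\max\psi_k^2+e^{-G^2}\big).\tag{18}$$

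*Proof* We use two properties of the batches, for all $m\le k\le\kappa$.

(a) Every $i$ satisfies $k-t_k(i)\le m$.

(b) The set $\mathcal I_k$ of samples outside $S_{k-\lceil\tau/2\rceil+1}\cup\dots\cup S_k$ contains at least $q/8$ samples of each pattern.

Property (a) fails with probability at most $\kappa ne^{-G}$. A sample belongs to $\mathcal I_k$ with probability at least $(1-1/\tau)^\tau\ge1/4$. The membership indicators are negatively associated, so the Chernoff bound applies to them [20, 21]. Thus (b) fails with probability at most $\kappa Me^{-q/32}$. The two failure probabilities total at most $1/8$.

Reveal $S_k$ in random order $i_1,\dots,i_b$. The vectors $a_{k,i}$ and $z_k$ are $\mathcal F_{k-1}$-measurable by Assumption 2. The martingale differences of $e_k$ for this procedure are

$$e_{k,j}=\frac{n-b}{b(n-j)}(a_{k,i_j}-\bar a_{k,j}),\qquad e_k=\sum_{j=1}^be_{k,j},$$

where $\bar a_{k,j}$ is the average over the $n-j+1\ge n/2$ indices not yet drawn. The coefficient lies in $[1/(2b),1/b]$. Let $\mathbb E'$ be the conditional expectation just before $i_j$ is drawn, and set

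$$\chi_k=\sum_j\mathbb E'\|e_{k,j}\|^2,\qquad\chi_k'=\sum_j\mathbb E'\|z_k\wedge e_{k,j}\|^2.$$

If (a) holds at $k$, then Cauchy–Schwarz in (14) and Lemma 2 give, for unit vectors $a$,

$$\|e_{k,j}\|^2\lesssim\rho m\bar v_k^2,\qquad\mathbb E'\|e_{k,j}\|^2\lesssim\frac{\rho\bar v_k^2}b,\qquad\mathbb E'(a^Te_{k,j})^2\lesssim\frac{\rho\bar v_k^2}{bD}.\tag{19}$$

The directional bound of Lemma 2 and Jensen's inequality also give $\|\bar a_{k,j}\|^2\lesssim b\rho\bar v_k^2/D$.

Now let $k$ be steady, and write each $v_j$ in (14) as $v+(v_j-v)$. For $i\in\mathcal I_k$, the coefficients $\theta_j$ sum to at least $\tau/(2G)\ge m/(4G^2)$. Measure the two resulting parts of $(a_{k,i})$ in the norm $(\frac1n\sum_{i\in\mathcal I_k}\|\cdot\|^2)^{1/2}$. By Lemma 2, the first is $\gtrsim G^{-2}\sqrt{b\rho}\,\|v\|$ and the second is $\lesssim G^{-3}\sqrt{b\rho}\,\|v\|$. Hence

$$\frac1n\sum_{i\in\mathcal I_k}\|a_{k,i}\|^2\gtrsim G^{-4}b\rho\bar v_k^2.$$

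All indices of $\mathcal I_k$ remain undrawn during iteration $k$. Subtracting $\|\bar a_{k,j}\|^2$, we obtain the first part of (16). The second part follows from the formula for $\|z\wedge e\|^2$ and the last bound in (19).

Finally, apply Lemma 3 to the increments $e_{k,j}$ started from $0$, and to the increments $-z_k\wedge e_{k,j}$ started from $J_{k_0}$. At iterations where (a) fails, which is a predictable event, replace the increments by zero. The map $e\mapsto z_k\wedge e$ has norm at most $\|z_k\|$, so the second sequence satisfies (19) with $\psi_k$ in place of $\bar v_k$.

Do this for every $k_0\le\kappa$ and every power of two $V\in[e^{-G^2},e^{G^2}]$. The total failure probability is $O(\kappa G^2e^{-G})\le1/8$. On the remaining event, choose $V$ of the order of the bracket on the right of (17) or (18), with a sufficiently large constant. This $V$ is in the allowed range by (11), and (19) gives admissibility. Since $GD^{-1/2}\le G^{-39}$, both estimates follow. □

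### 4.3 The limit on the convergence rate

We first show that the rule must damp the direction regularly.

**Lemma 5** *Assume (12), and let $\ell=3N\lceil G^{39}/(\rho N)\rceil$. On $\mathcal E$, every interval of $\ell$ consecutive early iterations $k\ge1$ satisfies $\sum(1-\beta_k)>G^{-4}$. Consequently, $|p_k^y|\lesssim G^{43}/\rho$ for all early $k$.*

*Proof* Suppose that such an interval has $\sum(1-\beta_k)\le G^{-4}$. Then $\ell\le\kappa$, so $\nu^4m^3\ge\rho\ge1/\kappa$. Hence $\rho$, $\nu$ and $\varepsilon'$ are at least $e^{-O(G)}$. Divide the interval into $3\bar l$ blocks of length $N$, where $\bar l=\lceil G^{39}/(\rho N)\rceil\ge G^{39}$.

*Step 1: the slow coordinate keeps moving.* By (11) and (13), $s_k$ decreases by at least $\varepsilon'/2$ per step while it is nonnegative. Once it is negative, it is at most $-j\varepsilon'/4$ after $j$ further steps. The indices with $|s_k|<G^4N\varepsilon'$ therefore lie in $O(G^4)$ consecutive blocks. So we can select consecutive blocks $I_1,\dots,I_{\bar l}$ on which

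$$|s_k|\ge G^4N\varepsilon'.\tag{20}$$

Let $Z_l$, $P_l$ and $W_l$ be the maxima of $\|z_k\|$, $\|u_k\|$ and $\|v_k\|$ on $I_l$. By (11) and (20), $e^{-O(G)}\le W_l\le e^{O(G)}$. In particular, the term $e^{-G^2}$ is negligible in every use of (17) below.

*Step 2: the velocity cannot drop abruptly.* For $k<k'$, with sums over $k<j\le k'$, (13) gives

$$v_{k'}-v_k=-\Big(\nu\sum z_j+\sum e_j,\ \varepsilon'\sum g_j^y\Big)-\sum(1-\beta_j)v_{j-1}.\tag{21}$$

Let $l\ge3$, $k,k'\in I_{l-1}\cup I_l$ and $\hat W=\max\{W_{l-2},W_{l-1},W_l\}$. On these two blocks $z_j$ varies by at most $2\nu N\hat W$. Replacing it by its first value changes (21) by $O(G^{-4}\hat W)$, by (12). The noise sum is $O(\sqrt{\rho N}\hat W)=O(G^{-4}\hat W)$ by Lemma 4. The two remaining sums obey the same bound, by (20) and the hypothesis on $\beta_j$.

Thus $v_k$ is within $O(G^{-4}\hat W)$ of an affine function of $k$ on $I_{l-1}\cup I_l$. Extrapolating from $I_l$, we get

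$$W_{l-1}\le4W_l+O(G^{-4}\hat W).$$

If $W_{l-1}>5W_l$, this forces $W_{l-2}>5W_{l-1}$, and repetition gives $W_1>5^{l-1}W_l$. That is impossible for $l\ge G^2$. Therefore

$$W_{l-1}\le5W_l\quad\text{and}\quad\bar v_k\le5W_l\ \ (k\in I_l)\qquad\text{for }l\ge G^2.\tag{22}$$

*Step 3: every block produces variance.* Fix $l\ge G^2$ and drop the subscript from $Z_l,P_l,W_l$. We claim that

$$\sum_{k\in I_l}\chi_k'\gtrsim G^{-36}\rho NZ^2W^2,\qquad Z\ge e^{-O(G)}.\tag{23}$$

By (21) and (22), $v_k$ is within $O(G^{-4}W)$ of an affine function on $I_l$, whose slope must be $O(W/N)$. Choose $N/G^4$ consecutive indices of $I_l$ that include a maximizer of $\|v_k\|$. On them, $v_k$ varies by $O(G^{-4}W)$. After deleting the first $m$, we have an interval $I'$ of steady indices with $\bar v_k\ge W/2$.

By (16) and (17), $\|\sum_{I'}e_k\|^2\gtrsim G^{-8}\rho NW^2$. The $u$-part of (21) then gives

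$$G^{-4}\sqrt{\rho N}\,W\lesssim P+\nu NZ.\tag{24}$$

Suppose first that $Z\ge2\nu NP$. Then $\|z_k\|\ge Z/2$ throughout $I_l$. Summing (16) over $I'$ gives the first part of (23). Also, (24) gives $Z\gtrsim G^{-4}\nu N\sqrt{\rho N}\,W$, which proves the second part.

Suppose now that $Z<2\nu NP$. Then $\nu NZ\le2G^{-4}P$, so by (21) the vector $v_k$ varies by $O(G^{-4}W)$ on all of $I_l$. Every index of $I_l$ except the first $m$ is thus steady, with $\bar v_k\ge W/2$. Moreover, (24) gives $P\gtrsim G^{-4}\sqrt{\rho N}\,W$.

Choose $Dm=N/G^{10}$ consecutive indices of $I_l$ that include a maximizer of $\|u_k\|$, and let $u_*$ be the value there. By Lemma 4 and the $u$-part of (21), these indices satisfy

$$\|u_k-u_*\|\lesssim\sqrt{\rho Dm}\,W+\nu NZ+G^{-4}P\lesssim P/G.$$

The component of $z_k$ along $u_*$ therefore increases by at least $\nu P/(2G)$ per step. Hence at least $Dm/4$ of these indices are steady and satisfy

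$$\|z_k\|\ge\frac{\nu PDm}{8G}=\tfrac18G^{-11}\nu NP\gtrsim G^{-11}Z.$$

Summing (16) over them gives the first part of (23), with exponent $4+10+22=36$. The lower bound on $P$ gives the second part.

*Step 4: the angular momentum grows.* Let $k_l$ be the last index of $I_l$, and let $k_*=k_{G^2}$. Define

$$Y_k=J_{k_*}-\sum_{k_*<j\le k}z_j\wedge e_j,\qquad\Phi_l=\|J_{k_*}\|^2+\sum_{k_*<j\le k_l}\chi_j'.$$

Let $l>G^2$. By (23), $\Phi_l\ge e^{-O(G)}$. Apply (18) from $k_*$ to any $k\le k_l$. By (22) and (23), its right side is $O(G^{-3}\Phi_l)$. It follows that $\|Y_k\|^2\le2\Phi_l$ for $k_*\le k\le k_l$, and that $\|Y_{k_l}\|^2\ge\Phi_l/2$.

By (15), $J_k=Y_k-\sum_{k_*<j\le k}(1-\beta_j)J_{j-1}$. This gives first $\max_{k_*\le k\le k_l}\|J_k\|\le2\sqrt{\Phi_l}$, and then

$$\|J_{k_l}\|\ge\tfrac12\sqrt{\Phi_l}.\tag{25}$$

For $l<\bar l$, (15) and (22) also give $\|J_{k_l}\|\le Z_{l+1}W_l\le5Z_{l+1}W_{l+1}$. Using (23) on the next block, we conclude that

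$$\Phi_{l+1}\ge(1+G^{-37}\rho N)\Phi_l.$$

This inequality applies at least $\bar l/2$ times, and $\rho N\le1$. Hence $\Phi_{\bar l}\ge e^{G^2/4-O(G)}$. But (11) and (25) give $\Phi_{\bar l}\le e^{O(G)}$, a contradiction.

For the last assertion, note that $1-|\beta|\ge(1-\beta)/3$ on $[-1/2,1]$. The product of $|\beta_k|$ over any $\ell$ consecutive early iterations is therefore at most $\exp(-G^{-4}/3)$. Unrolling (5) and using (11), we find $|p_k^y|\lesssim G^4\ell\lesssim G^{43}/\rho$. □

We can now state the main result. Let

$$T_1=\sqrt\kappa+\min\Big\{\frac{\kappa b}n,\ \frac\kappa b,\ \frac{(n\kappa)^{2/3}}b\Big\}.$$

Note that $T_1=T$ if $b\ge\sqrt n$, and also if $\kappa\ge n^5/b^6$.

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $R,C\ge1$, $\Gamma=1+R+\log(C\kappa)$ and $\kappa\ge n\ge\Gamma^c$. There are quadratic functions $f_1,\dots,f_n$ in at most $\Gamma^c$ variables that satisfy Assumption 1, and a starting point, such that the following holds for every $1\le b\le n/2$. Any run of (4)–(5) that satisfies Assumptions 2 and 3 and the bound (2) has*

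$$1-\xi\le\Gamma^c/T_1.$$

*Proof* We form a chain of problems $\mathcal P(q,L)$. Start with $L=\kappa/4$ and the largest power of two $q\le n/M$, so that $h\ge\kappa/(8D)\ge1$. Halve $q$ as long as it stays at least $G^2$, and afterwards halve $L$. Each operation halves $h$. Stop the chain at the last problem with $h\ge1$. Add the scalar problem $f_i(x)=\kappa x^2/2$ with $x_0=\kappa^{-1/2}$.

The hard problem is the direct sum of these problems. There are at most $G$ summands, each with initial gap at most $1$. The iteration decouples over the summands, and the common parameters satisfy Assumptions 2 and 3 on each of them. By (2), each summand satisfies

$$\mathbb Ef(\omega_k)\le CG\xi^k.\tag{26}$$

We first bound $\alpha_+$. Suppose that $\alpha_+\ge20G/\kappa$, so that $\alpha_k\kappa\ge20$ for all $k$. On the scalar problem, $|x_1|\ge10|x_0|$. If $|x_j|\ge10|x_{j-1}|$ for all $j\le k$, then $|g_k|\ge0.8\kappa|x_k|$ and $|p_{k-1}|\le0.1\kappa|x_k|$. Hence $|x_{k+1}|\ge13|x_k|$. The iterates diverge on every path, contrary to (26). Thus

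$$\alpha_+<20G/\kappa.\tag{27}$$

Write $X\succcurlyeq Y$ for $X\ge G^{-O(1)}Y$. Let $h_*=1/(2G^4\alpha_+N^2)$, so that $h_*\succcurlyeq1/(\alpha_+\tau^2)$. Condition (12) holds whenever $1\le h\le h_*$. We now select a summand and a horizon $K$.

If $h_*<2$, then $\tau^2\succcurlyeq\kappa$ by (27), and so $\sqrt\kappa\succcurlyeq T_1$. Select any member of the chain, and put $K=\lfloor\min\{\kappa,\alpha_+^{-1/2}/4\}\rfloor$. By (27), $K+1\succcurlyeq T_1$.

If $h_*\ge2$, select the first member with $h\le h_*$, and put

$$K=\Big\lfloor\min\Big\{\kappa,\ \max\Big\{\frac1{4\sqrt{\alpha_+}},\ \frac\rho{G^{44}\alpha_+}\Big\}\Big\}\Big\rfloor.$$

We have $\rho/\alpha_+\ge\alpha_+hL\tau^2/b$, and there are three possibilities.

- The selected member is the first of the chain. Then $\rho/\alpha_+\succcurlyeq\alpha_+\kappa^2\tau^2/b$. Moreover, $\max\{\alpha_+^{-1/2},\alpha_+\kappa^2\tau^2/b\}\ge(\kappa^2\tau^2/b)^{1/3}=(n\kappa)^{2/3}/b$.
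- We have $h>h_*/2$ and $L=\kappa/4$. Then $\rho/\alpha_+\succcurlyeq\kappa/b$.
- We have $h>h_*/2$ and $q<2G^2$. Then $L\succcurlyeq hn\succcurlyeq n\kappa/\tau^2$ by (27), and $\rho/\alpha_+\succcurlyeq L/b\succcurlyeq\kappa b/n$.

Since also $\alpha_+^{-1/2}\succcurlyeq\sqrt\kappa$ and $T_1\le2\kappa$, we again obtain $K+1\succcurlyeq T_1$.

Consider the selected summand. By (26) and Markov's inequality, the probability that $\|z_k\|>A$ for some $k\le\kappa$ is at most $2CG\kappa/A^2\le1/8$. Exclude this event and, if $h_*\ge2$, the complement of $\mathcal E$. The remaining event has probability at least $1/2$.

On this event, suppose that $k-1$ is early and $k\le K$. By (11), Lemma 5 and the choice of $K$,

$$|y_k-1|\le\alpha_+K\max_{j<k}|p_j^y|\le\tfrac18,$$

so $k$ is early as well. By induction $y_K\ge7/8$, and hence $\mathbb Ef(\omega_K)\ge1/6$.

Now (26) gives $K(1-\xi)\le\log(6CG)\le G$. Therefore $1-\xi\le2G/(K+1)\le G^{O(1)}/T_1$. Since $\Gamma\ge2$, the number $G$ is at most a fixed power of $\Gamma$. A sufficiently large $c$ thus gives the conclusion, the bound on the dimension, and the requirement $n\ge2G^2M$. □

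## 5 Conclusion

For $\kappa\ge n$ and $b\le n/2$, the SCGA recursion with constant parameters has the optimal worst-case rate $1-\Theta(1/T)$ on quadratic problems. If $b\ge\sqrt n$ or $\kappa\ge n^5/b^6$, and $n\ge\Gamma^c$, no adaptive rule satisfying Assumptions 2 and 3 improves this by more than a factor $\Gamma^c$. The same estimator can be accelerated by linear coupling [5], so the obstruction comes from combining it with the two-term recursion (5).

The exponent $c$ produced by our proof is large, which makes Theorem 3 an asymptotic statement. Theorems 1 and 2 need no such size condition. For adaptive rules with $b<\sqrt n$ and $\kappa<n^5/b^6$, a gap between $T_1$ and $T$ remains. We have also not treated rules that allow $\beta_k>1$, use unbounded step size ratios, or inspect the next batch.
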